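\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Strategic Learning in Zero-Sum Linear Quadratic Games\\ near a Nominal Model:\\ Sharp Regret Constants and Approximate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

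\begin{document}
\maketitle

\begin{abstract}
We study a two-player zero-sum linear quadratic game with unknown dynamics in which the learning rules are themselves chosen strategically. The noise is Gaussian, states and past actions are public, the horizon $T$ is known, and the system lies in a small ball around a regular nominal model. All constants refer to the limit in which $T\to\infty$ and then the radius tends to zero. Let $m_1,m_2$ be the input dimensions of the minimizer and the maximizer. For an explicit $\tau>0$, the minimizer's minimax regret against an opponent who knows the system is exactly $2m_1\sqrt{\tau T}$. If both players run our algorithm, the regret is $2(m_1-m_2)\sqrt{\tau T}$. Under a smooth common prior, no deviation by an uninformed player gains more than $2\chi\sqrt{\tau T}$, where $\chi$ measures the one-step coupling of the inputs. This determines the $\sqrt T$ term of the value of the learning game when the coupling is zero, and for differential games in the limit of frequent actions. In both cases, shared ignorance hurts the player with more inputs. If the maximizer's input matrix is known, the term is exactly $2(m_1-\chi)\sqrt{\tau T}$ for every coupling. No excitation assumption is used.
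\end{abstract}

\section{Introduction}
Zero-sum linear quadratic (LQ) games are the basic model of conflict over a dynamical system. With known dynamics, a generalized algebraic Riccati equation (GARE) gives both the value and the optimal feedback laws \cite{basar}. With unknown dynamics, the players must experiment. Each experiment is paid for by one player and observed by both, so a player may prefer to withhold it, postpone it, or confound the experiment of the other.

For a single controller, the optimal regret has order $\sqrt T$ \cite{abbasi,mania,simchowitz,janson,ziemann}, and the boundary with logarithmic regret in structured models is studied in \cite{zliu}. A sharp leading constant was recently obtained for a scalar repeated decision problem without state dynamics \cite{gradina}. In finite Markov games, square-root regret is attainable against arbitrary opponents \cite{wei,jliu}. For zero-sum LQ differential games, Liu and Guo \cite{liuguo} construct adaptive strategies that are in equilibrium for the long-run average cost, a criterion that ignores every $o(T)$ cost of learning. Chu, Gao, and Zhang \cite{chu} prove convergence of prescribed uncoupled rules in nonzero-sum LQ games. Our starting point is the work of Wang, Sun, and Malikopoulos \cite{wang}. They give an $O(\sqrt T)$ regret bound when both players follow a common certainty-equivalent scheme, both inject the prescribed noise, and the data are assumed persistently exciting. That bound does not say whether either adversary would agree to follow the scheme, or which of them bears the regret.

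In this paper, we treat the regret of \cite{wang} as the payoff of a game whose strategies are learning algorithms, and we study this game at the scale $\sqrt T$. The requirement that learning rules be in equilibrium goes back to Brafman and Tennenholtz \cite{brafman}. Exact $\sqrt T$ terms are classical for certain finite repeated games with one informed player \cite{mertens}.

Our results assume Gaussian noise, public states and past actions, a known horizon, and a nominal model satisfying Assumption~\ref{as:game}. They are local in the usual statistical sense: the system lies in a fixed ball around the nominal model, and the constants are attained as $T\to\infty$ and then the radius tends to zero. With $\tau$ and $\chi$ defined in \eqref{eq:tau}, the contributions are as follows.
\begin{enumerate}
\item Against an arbitrary opponent who knows the system, the minimizer's minimax regret is $2m_1\sqrt{\tau T}$. To our knowledge, this constant is new even for the regulator problem, where $m_2=0$.
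\item When both players run the algorithm attaining this bound, the regret is $2(m_1-m_2)\sqrt{\tau T}$. If neither knows the system and they share a smooth prior, no deviation gains more than $2\chi\sqrt{\tau T}$. Hence $2(m_1-m_2)\sqrt{\tau T}$ is the value of the learning game when $B_1^\top PB_2=0$ at the nominal model, and for differential games in the limit of frequent actions. For other discrete-time games, we locate the value only to within $2\chi\sqrt{\tau T}$.
\item If the maximizer's input matrix is known, the value is $2(m_1-\chi)\sqrt{\tau T}$ for every coupling.
\end{enumerate}
The algorithm combines identification by private random inputs \cite{hazan}, early probing as in \cite{gradina}, and natural policy gradient steps \cite{zhang} analyzed as online gradient descent \cite{zinkevich}. The lower bounds use the van Trees inequality \cite{gill,ziemann} along perturbations that preserve the closed loop \cite{simchowitz}. Two further ideas give the sharp constants. We choose the perturbation after seeing the data, which separates the cost of experimenting from the cost of playing a wrong gain. We also insert this lower bound, applied to the opponent, into the learner's upper bound.

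Section~\ref{sec:problem} defines the learning game, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:analysis} proves the main theorems. Section~\ref{sec:diff} treats differential games, and Section~\ref{sec:end} discusses what remains open.

\section{Problem Formulation}\label{sec:problem}
\subsection{Notation and Model}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product. The system is
\begin{equation}
x_{t+1}=Ax_t+B_1u_t+B_2v_t+w_t,\qquad x_0=0,
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{m_1}$, $v_t\in\mathbb R^{m_2}$, and the $w_t$ are independent $\mathcal N(0,\Sigma_w)$ vectors. Player 1 chooses $u_t$ to minimize, and player 2 chooses $v_t$ to maximize, the sum of the costs
\[
c_t=x_t^\top Qx_t+u_t^\top R_uu_t-v_t^\top R_vv_t .
\]
The matrices $Q\succeq0$ and $R_u,R_v,\Sigma_w\succ0$ are known, and $\theta=[A\ B_1\ B_2]$ is unknown. Put $a_t=[u_t;v_t]$, $z_t=[x_t;a_t]$, $B=[B_1\ B_2]$, and $R=\operatorname{diag}(R_u,-R_v)$. The GARE is
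\begin{equation}\label{eq:gare}
P=Q+A^\top PA-F^\top HF,\qquad H=R+B^\top PB,\qquad F=[K;L]=H^{-1}B^\top PA .
\end{equation}
Let $\Acl=A-BF$, $H_1=R_u+B_1^\top PB_1$, and $H_2=R_v-B_2^\top PB_2$.

\begin{assumption}\label{as:game}
The players know a nominal model $\theta_0$ at which (i) $(A,Q^{1/2})$ is detectable; (ii) the GARE has a solution $P\succeq0$ with $H_2\succ0$ and $\Acl$ Schur stable; and (iii) $P\Acl\ne0$.
\end{assumption}

The true model lies in $\cB_r=\{\theta:|\theta-\theta_0|\le r\}$. The GARE is analytic, and its derivative in $P$ is the invertible map $X\mapsto X-\Acl^\top X\Acl$. As in \cite[Theorem 1]{wang}, the implicit function theorem extends $P$, and with it $H,F,\Acl$, to smooth functions of $\theta$ near $\theta_0$. A subscript $0$ marks their nominal values. The saddle-point feedback is $a_t=-Fx_t$. Its average cost is $J(\theta)=\tr(P\Sigma_w)$, and its stationary covariance solves $\Sigma=\Acl\Sigma\Acl^\top+\Sigma_w$. At $\theta_0$, define
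\begin{equation}\label{eq:tau}
\tau=\tr(\Sigma_wP\Acl\Sigma\Acl^\top P),\qquad
\Gamma=H_1^{-1/2}B_1^\top PB_2H_2^{-1/2},\qquad
\chi=\sum_i\Bigl(1-\frac1{\sqrt{1+\gamma_i^2}}\Bigr),
\end{equation}
where the $\gamma_i$ are the singular values of $\Gamma$, padded with zeros when needed. Then $\tau>0$ and $0\le\chi\le|\Gamma|^2/2$.

\subsection{The Learning Game}
The players move simultaneously. An \emph{uninformed strategy} chooses the action at time $t$ as a measurable function of $x_0,\dots,x_t$, of $a_0,\dots,a_{t-1}$, and of a private random seed. An \emph{informed strategy} may also use $\theta$. The seeds, the noise, and $\theta$ are independent. To make expectations finite, we require each action to have norm at most $C'(\omega+\sum_{s\le t}|x_s|+\sum_{s<t}|a_s|)$, where $\omega$ is a square-integrable function of the seed. The constant $C'$ may depend on the strategy and on $T$, and it enters none of our bounds. The regret of a strategy pair is
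\begin{equation}
\Reg_T(\theta;\pi_1,\pi_2)=\E\sum_{t<T}c_t-TJ(\theta).
\end{equation}

A \emph{smooth prior} $\mu$ on $\cB_r$ has density $\varphi^2$, where $\varphi$ is twice continuously differentiable and vanishes outside $\cB_r$. We write $\Reg_T(\mu;\pi_1,\pi_2)$ for the regret averaged over $\theta\sim\mu$. The \emph{learning game} is the zero-sum game with this payoff and with uninformed strategies. Since $T\int J\,d\mu$ does not depend on the strategies, it is the original game with the payoff shifted by a constant. The symbol $\val_T$ denotes either its upper value $\inf_{\pi_1}\sup_{\pi_2}$ or its lower value $\sup_{\pi_2}\inf_{\pi_1}$. Every statement about $\val_T$ applies to both.

\section{Algorithm Design}\label{sec:alg}
Linear changes of the coordinates $x$, $u$, and $v$ leave $\tau$ and $\chi$ unchanged. We choose coordinates in which $\Sigma$, $H_1$, and $H_2$ are identity matrices at $\theta_0$ and $\Gamma$ is rectangular diagonal. Then
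\[
H_0=\begin{bmatrix}I&\Gamma\\ \Gamma^\top&-I\end{bmatrix},\qquad
\tau=\tr(M^\top\Sigma_wM),\qquad M:=P_0A_{\mathrm{cl},0}.
\]

The algorithm has a small parameter $\eps>0$ and ends with a fixed number $\ell$ of closing moves. It is convenient to describe and analyze it for the horizon $T+\ell$, which does not affect the asymptotics. We abbreviate $\Reg_{T+\ell}$ to $\Reg$. Throughout, $\eps$ is sufficiently small, $r\le\eps^4$, and $T$ is sufficiently large in terms of $\eps$, $\ell$, and the prior. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\theta_0,Q,R,\Sigma_w$.

Let $\kappa=\lceil\eps^{-2}\log T\rceil$ and $t_k=\lceil T^{(\kappa+k)/(2\kappa)}\rceil$, so that $t_0=N:=\lceil\sqrt T\rceil$ and $t_\kappa=T$. Episode $k<\kappa$ is $\mathcal E_k=\{t_k,\dots,t_{k+1}-1\}$, and its length is $b_k$. Since $T^{1/(2\kappa)}\to e^{\eps^2/2}$,
\begin{equation}\label{eq:episodes}
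\eps^2\sqrt T/4\le b_0\le\sqrt T,\qquad 1\le b_k/b_{k-1}\le1+\eps^2 .
\end{equation}

\begin{algorithm}[t]
\caption{Learning strategy $\pi_1^\star$ of player 1}\label{alg}
\begin{algorithmic}[1]
\STATE For $t<N$, play $u_t=-K_0x_t+\eta_t$ with private independent $\eta_t\sim\mathcal N(0,\sqrt\tau I)$.
\STATE Set $\widehat B_1=B_{1,0}+(N\sqrt\tau)^{-1}\sum_{t<N}(x_{t+1}-\theta_0z_t)\eta_t^\top$.
\FOR{$k=0,\dots,\kappa-1$}
\STATE Play $u_t=-K_kx_t$ for $t\in\mathcal E_k$.
\STATE With sums over $\mathcal E_k$, set $X_k=\sum x_tx_t^\top$, $\bar A_k=(\sum x_{t+1}x_t^\top)X_k^{-1}$, and $\bar F_k=-(\sum a_tx_t^\top)X_k^{-1}$.
\STATE Solve $\widehat P_k=Q+\bar F_k^\top R\bar F_k+\bar A_k^\top\widehat P_k\bar A_k$ and set $g_k=\widehat B_1^\top\widehat P_k\bar A_k-R_uK_k$. If $X_k$ is singular or $\bar A_k$ is not Schur stable, set $g_k=0$.
\STATE Let $K_{k+1}$ be the projection of $K_k+\eps g_k$ onto $\{K':|K'-K_0|\le\eps^2\}$.
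\ENDFOR
\STATE In the last $\ell$ steps, play $u_t=-K_0x_t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} never estimates the opponent's input matrix and solves no GARE online. The strategy $\pi_2^\star$ of player 2 is obtained by negating the costs and exchanging the players, so its update direction is $-\widehat B_2^\top\widehat P_k\bar A_k-R_vL_k$. Only its closing moves differ: they are $v_{T+j}=-L_0A_{\mathrm{cl},0}^jx_T$ for $0\le j<\ell$. The exchange replaces $(\Gamma,M)$ by $(-\Gamma^\top,-M)$ and preserves $\tau$ and $\chi$. The signs of $Q$ and $P$ are used only in Lemma~\ref{lem:close}, which treats both players. All other arguments therefore apply to either player.

For the analysis, let $e_t=[e_t^u;e_t^v]=a_t+F(\theta)x_t$ be the deviation from saddle-point play, and set
\[
\cR=\E\sum_{t<T}e_t^\top He_t,\qquad \cS=\E\sum_{t<T}|e_t|^2,\qquad \cZ=\sqrt T+\cS .
\]
By \eqref{eq:gare}, for all $x$ and $a$,
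\begin{equation}\label{eq:square}
x^\top Qx+a^\top Ra+(Ax+Ba)^\top P(Ax+Ba)-x^\top Px=(a+Fx)^\top H(a+Fx).
\end{equation}
Hence $\Reg_s=\E\sum_{t<s}e_t^\top He_t-\E\,x_s^\top Px_s$ for every $s$. Split the state as $x_t=x_t^\circ+\tilde x_t$, where $x^\circ_{t+1}=\Acl x_t^\circ+w_t$ and $\tilde x_{t+1}=\Acl\tilde x_t+Be_t$ both start at zero. The powers of $\Acl$ decay geometrically, uniformly on $\cB_r$, and $x^\circ$ is Gaussian. Thus, for every $s$ and every interval $\mathcal I$ of $b$ steps,
\begin{equation}\label{eq:state}
\sum_{t\le s}|\tilde x_t|^2\le C\sum_{t<s}|e_t|^2,\qquad
\E|x_s^\circ|^2\le C,\qquad
\E\Bigl|\frac1b\sum_{t\in\mathcal I}x_t^\circ x_t^{\circ\top}-\Sigma(\theta)\Bigr|^2\le\frac Cb .
\end{equation}
In Lemmas \ref{lem:probe}, \ref{lem:grad}, and \ref{lem:upper}, player 1 uses $\pi_1^\star$, the model $\theta\in\cB_r$ is fixed, and player 2 uses any informed strategy.

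\subsection{Private Probing and Parameter Estimation}
The opponent cannot correlate $v_t$ with $\eta_t$, and so cannot bias $\widehat B_1$. The leading part of the estimation error and its effect on the update direction are
\[
W_1=\frac1{N\sqrt\tau}\sum_{t<N}w_t\eta_t^\top,\qquad \Delta_1=W_1^\top M .
\]
The summands are independent and centered, so
\begin{equation}\label{eq:Delta}
\E\,\Delta_1\Delta_1^\top=\frac{\sqrt\tau}{N}I,\qquad \E|W_1|^4\le\frac C{N^2}.
\end{equation}

\begin{lemma}\label{lem:probe}
We have $T\,\E|\widehat B_1-B_1-W_1|^2\le Cr^2\cZ$, and
\[
\E\sum_{t<N}|e^u_t|^2=m_1\sqrt{\tau T}+O(\eps\cZ),\qquad
\E\sum_{t<N}e_t^\top He_t=m_1\sqrt{\tau T}-\E\sum_{t<N}|e_t^v|^2+O(\eps\cZ).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:state}, $\E\sum_{t<N}|z_t|^2\le C\cZ$. The probe $\eta_t$ is independent of the past and of $v_t$. Therefore the matrices $\xi_t=z_t\eta_t^\top-\sqrt\tau\,[0;I;0]$ are martingale differences with $\E|\xi_t|^2\le C(1+\E|z_t|^2)$. The first claim follows from
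\[
\widehat B_1-B_1-W_1=(N\sqrt\tau)^{-1}(\theta-\theta_0)\sum_{t<N}\xi_t .
\]
The other two follow from $e_t^u=\eta_t+O(r|x_t|)$, $H=H_0+O(r)$, $\E|\eta_t|^2=m_1\sqrt\tau$, and $\E\,\eta_t^\top\Gamma e_t^v=0$.
\end{proof}

\subsection{Policy Update}
Let $U_k=K(\theta)-K_k$, so that $e^u_t=U_kx_t$ on $\mathcal E_k$ and $|U_k|\le2\eps^2$. Let $Y_k=b_k^{-1}\sum_{t\in\mathcal E_k}e_t^vx_t^\top$. The next lemma says that the update behaves like online gradient descent with gradient $U_k+\Gamma Y_k+\Delta_1$. Its proof is in Appendix~A.

\begin{lemma}\label{lem:grad}
We have $\E\sum_kb_k|U_k|^2\le C\cZ$. For all random matrices $\Phi_k,\Phi_k'$ with $n$ columns and norm $O(\eps^2)$,
\begin{equation}\label{eq:cov}
\E\sum_k|\Phi_k(X_k-b_kI)\Phi_k'^\top|\le C\eps\Bigl(\cZ+\E\sum_kb_k(|\Phi_k|^2+|\Phi_k'|^2)\Bigr).
\end{equation}
For every random matrix $D$ with $|D|\le\eps^2/2$, which may depend on the whole trajectory,
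\begin{equation}\label{eq:grad}
\E\sum_kb_k\ip{U_k+\Gamma Y_k+\Delta_1}{U_k-D}\le C\eps\bigl(\cZ+T\,\E|D|^2\bigr).
\end{equation}
\end{lemma}

\subsection{Closing Moves}
Actions are unbounded and there is no terminal cost, so the last steps need separate treatment. The following lemma is proved in Appendix~B.

\begin{lemma}\label{lem:close}
For each $\eps$ there are $\ell$ and $r_0\in(0,\eps^4]$ such that the following holds for all $\theta\in\cB_{r_0}$ and all play before time $T$. If player 1 uses its closing moves, then $\Reg\le\cR+C\eps\cZ$. If player 2 uses its closing moves, then $\Reg\ge\cR-C\eps\cZ$.
\end{lemma}
From now on, $\ell$ is this integer and $r\le r_0$.

\section{Convergence Analysis}\label{sec:analysis}
We first bound the regret by the learner's own cost minus the opponent's loss. We then bound from below the loss of any player who does not know the model.

\subsection{Regret Decomposition and Bounding}
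\begin{lemma}\label{lem:upper}
For every random matrix $D$ with $|D|\le\eps^2/2$,
\begin{equation}\label{eq:upper}
\Reg\le2m_1\sqrt{\tau T}+\E\Bigl[T|D|^2+2\sum_{t<T}\ip{Dx_t}{\Gamma e_t^v}-\sum_{t<T}|e_t^v|^2\Bigr]+C\eps\bigl(\cZ+T\,\E|D|^2\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:coercive}
\Reg\le C\sqrt T-\cS/4 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:probe} and \ref{lem:close}, $H=H_0+O(r)$, and \eqref{eq:cov} with $\Phi_k=\Phi_k'=U_k$,
\[
\Reg\le m_1\sqrt{\tau T}+\E\sum_kb_k\bigl(|U_k|^2+2\ip{U_k}{\Gamma Y_k}\bigr)-\E\sum_{t<T}|e_t^v|^2+C\eps\cZ .
\]
Insert the identity
\begin{align*}
|U_k|^2+2\ip{U_k}{\Gamma Y_k}={}&|D|^2+2\ip D{\Gamma Y_k}+2\ip{U_k+\Gamma Y_k+\Delta_1}{U_k-D}\\
&+|\Delta_1|^2-|U_k-D+\Delta_1|^2 .
\end{align*}
The third term is controlled by \eqref{eq:grad}. The fourth contributes at most $T\,\E|\Delta_1|^2\le m_1\sqrt{\tau T}$. Adding the steps $t<N$ to the cross term changes its expectation by $O(\eps^2\cZ)$. Dropping the last square gives \eqref{eq:upper}.

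For \eqref{eq:coercive}, take $D=0$ and keep the last square. Lemma~\ref{lem:probe}, \eqref{eq:cov}, and $|U_k+\Delta_1|^2\ge\frac12|U_k|^2-|\Delta_1|^2$ give
\[
\E\sum_{t<T}|e_t^v|^2+\E\sum_kb_k|U_k+\Delta_1|^2\ge\tfrac12\cS-C\sqrt T-C\eps\cZ .
\]
The claim follows for small $\eps$.
\end{proof}

\subsection{The Cost of Not Knowing the Model}
In this subsection $\theta\sim\mu$, and all expectations, including the one in $\cS$, also average over $\theta$. With sums over $t<T$, define
\[
X=\sum x_tx_t^\top,\quad \bar F=-\Bigl(\sum a_tx_t^\top\Bigr)X^{-1},\quad
G=\sum(a_t+\bar Fx_t)(a_t+\bar Fx_t)^\top,\quad E=F(\theta)-\bar F .
\]
Thus $G$ measures the experimentation around the empirical gain $\bar F$, and $E$ is the error of that gain. The normal equations give
\begin{equation}\label{eq:pyth}
\sum e_tx_t^\top=EX,\qquad \sum e_te_t^\top=G+EXE^\top .
\end{equation}
These quantities are used only on the event $\Omega=\{|X/T-I|\le\eps,\ |\bar F-F_0|\le\eps^3\}$, which is determined by the observed trajectory. We also need the noisy signal
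\[
\widetilde L=L(\theta)+\sigma\zeta,\qquad \sigma=\eps T^{-1/4},
\]
where $\zeta$ is an independent matrix of standard Gaussian entries.

\begin{lemma}\label{lem:ignorance}
Suppose $\cS=O(\sqrt T)$, and let $p,q\in\mathbb R^{m_1+m_2}$ be fixed vectors of norm $O(1)$. Assume that either
\begin{itemize}
\item[(a)] both players are uninformed; or
\item[(b)] player 1 is uninformed, player 2 acts on the history and $\widetilde L$ only, and the last $m_2$ entries of $H_0^{-1}q$ vanish.
\end{itemize}
Then
\begin{equation}\label{eq:ignorance}
\E\bigl[1_\Omega\bigl(q^\top Gq+T|p^\top E|^2\bigr)\bigr]\ge2\,|p^\top H_0^{-1}q|\sqrt{\tau T}-C\eps\sqrt T .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the event $\Omega$.} By \eqref{eq:state}, $\E|X/T-\Sigma(\theta)|=O(T^{-1/4})$. When $|X/T-I|\le\eps$, \eqref{eq:pyth} gives $|E|^2\le2T^{-1}\sum|e_t|^2$. Since $\Sigma(\theta)-I$ and $F(\theta)-F_0$ are $O(\eps^4)$, Markov's inequality shows that $\mathbb P(\Omega)\to1$, uniformly over the strategies considered.

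\emph{Step 2: a posterior inequality.} Condition on $x_1,\dots,x_T$, on the seeds of the uninformed players, and in case (b) on $\widetilde L$. These data determine the actions. The posterior density is proportional to $\varphi^2e^{-\Psi}$, where
\[
\Psi(\theta)=\tfrac12\sum_{t<T}|\Sigma_w^{-1/2}(x_{t+1}-\theta z_t)|^2,
\]
with the additional term $|\widetilde L-L(\theta)|^2/(2\sigma^2)$ in case (b). Add a constant to $\Psi$ so that $\psi=\varphi e^{-\Psi/2}$ satisfies $\int\psi^2=1$. Write $\widetilde\E$ for the posterior expectation, and use primes for derivatives in a direction $\xi$ that may depend on the data. Integration by parts gives $\widetilde\E f'=-2\int f\psi\psi'$ for smooth $f$. It also gives
\[
4\int\psi'^2=2\int(\psi'^2-\psi\psi'')=\int e^{-\Psi}\bigl(\varphi^2\Psi''+2\varphi'^2-2\varphi\varphi''\bigr).
\]
Let $\iota=2(|\nabla\varphi|^2+|\varphi||\nabla^2\varphi|)/\varphi^2$ on $\{\varphi\ne0\}$. Then $\int\iota\,d\mu<\infty$, and $\nabla\varphi=0$ almost everywhere on $\{\varphi=0\}$. By the arithmetic--geometric mean inequality,
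\begin{equation}\label{eq:vt}
2|\widetilde\E f'|\le\sqrt{\tau T}\;\widetilde\E f^2+\frac1{\sqrt{\tau T}}\,\widetilde\E\bigl[\Psi''+|\xi|^2\iota\bigr].
\end{equation}

\emph{Step 3: sensitivity of the gain.} The GARE implies $P=Q+F^\top RF+\Acl^\top P\Acl$ and $RF=B^\top P\Acl$. Differentiate both at $\theta_0$ in the direction $(A',B')=(\Xi F_0,\Xi)$, for which $\Acl'=-BF'$. The first equation gives $P'=\Acl^\top P'\Acl$, so $P'=0$. The second then gives $F'=H_0^{-1}\Xi^\top M$. By smoothness, on $\Omega$ and for $|\Xi|=O(1)$, the direction $\xi=[\Xi\bar F\ \ \Xi]$ satisfies
\begin{equation}\label{eq:sens}
F'(\theta)=H_0^{-1}\Xi^\top M+O(\eps^3)\quad\text{on }\cB_r,\qquad \xi z_t=\Xi(a_t+\bar Fx_t).
\end{equation}

\emph{Step 4: conclusion.} Let $M_j$ be column $j$ of $M$ and put $\tau_j=M_j^\top\Sigma_wM_j$, so that $\sum_j\tau_j=\tau$. Take $\Xi=\Sigma_wM_jq^\top$, and let $f$ be entry $j$ of $p^\top E$. By \eqref{eq:sens},
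\[
f'=\tau_j\,p^\top H_0^{-1}q+O(\eps^3),
\]
and the trajectory part of $\Psi''$ equals $\tau_j\,q^\top Gq$. In case (b), \eqref{eq:sens} gives $L'=O(\eps^3)$. The additional part of $\Psi''$ is then at most $C\sigma^{-2}(\eps^6+|\widetilde L-L(\theta)|)$, whose expectation is $O(\eps^4\sqrt T+T^{1/4}/\eps)$. Multiply \eqref{eq:vt} by $1_\Omega\sqrt{T/\tau}$, sum over $j$, and take expectations. Together with Step 1, this proves \eqref{eq:ignorance}.
\end{proof}

\subsection{Main Results}
All three theorems assume Assumption~\ref{as:game} and use the following convention. A statement involving $\delta$ holds \emph{locally} if, for every $\delta>0$, there are algorithm parameters $\eps,\ell$ and a radius $r_0>0$ such that it holds for every $r\in(0,r_0]$, every smooth prior $\mu$ on $\cB_r$, and all sufficiently large $T$. The threshold on $T$ may depend on $\delta$ and $\mu$, but not on the strategies.

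\begin{theorem}[Informed opponent]\label{thm:informed}
The following statements hold locally.
\begin{itemize}
\item[(i)] For every $\theta\in\cB_r$ and every informed $\pi_2$,
\[
\Reg_T(\theta;\pi_1^\star,\pi_2)\le(2m_1+\delta)\sqrt{\tau T}.
\]
\item[(ii)] There is an informed $\pi_2$ such that, for every uninformed $\pi_1$,
\[
\Reg_T(\mu;\pi_1,\pi_2)\ge(2m_1-\delta)\sqrt{\tau T}.
\]
\end{itemize}
The same statements hold with the players exchanged and $\Reg_T$ replaced by $-\Reg_T$.
\end{theorem}
\begin{proof}
(i) By \eqref{eq:coercive}, either $\Reg\le0$ or $\cS=O(\sqrt T)$. In the second case, \eqref{eq:upper} with $D=0$ gives $\Reg\le2m_1\sqrt{\tau T}+C\eps\sqrt T$.

(ii) Player 2 draws $\widetilde L$ and projects it onto the ball of radius $\eps^2$ around $L_0$, obtaining $\widehat L$. It plays $v_t=-\widehat Lx_t$ for $t<T$ and then its closing moves. We have $|\widehat L-L(\theta)|\le\min(\sigma|\zeta|,2\eps^2)$, and $\zeta$ is independent of $x^\circ$. Hence \eqref{eq:state} gives
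\[
\E\sum_{t<T}|e_t^v|^2\le C\sigma^2T+C\eps^4\cS\le C\eps^2\cZ .
\]
By the Cauchy--Schwarz inequality, $\cR=\cS+O(\eps\cZ)$. Lemma~\ref{lem:close} then gives $\Reg\ge(1-C\eps)\cS-C\eps\sqrt T$.

If $\cS\ge2m_1\sqrt{\tau T}$, the proof is complete. Otherwise, apply Lemma~\ref{lem:ignorance}(b) for each $i\le m_1$, with $p$ the $i$th coordinate vector and $q=H_0p$. Player 2 uses a fixed gain, so only the upper left $m_1\times m_1$ block of $G$ is nonzero, and $q^\top Gq=G_{ii}$. Summing over $i$ and using \eqref{eq:pyth},
\[
\cS\ge(1-\eps)\bigl(2m_1\sqrt{\tau T}-C\eps\sqrt T\bigr).
\]
Both claims follow by taking $\eps$ small.
\end{proof}

The proof allows $m_2=0$. It therefore also gives the local minimax constant of the adaptive LQ regulator.

\begin{theorem}[Neither player informed]\label{thm:value}
The following statements hold locally.
\begin{itemize}
\item[(i)] For every $\theta\in\cB_r$,
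\[
\bigl|\Reg_T(\theta;\pi_1^\star,\pi_2^\star)-2(m_1-m_2)\sqrt{\tau T}\bigr|\le\delta\sqrt{\tau T}.
\]
\item[(ii)] For all uninformed $\pi_1$ and $\pi_2$,
\begin{align*}
\Reg_T(\mu;\pi_1^\star,\pi_2)&\le\bigl(2(m_1-m_2)+2\chi+\delta\bigr)\sqrt{\tau T},\\
\Reg_T(\mu;\pi_1,\pi_2^\star)&\ge\bigl(2(m_1-m_2)-2\chi-\delta\bigr)\sqrt{\tau T}.
\end{align*}
\end{itemize}
Consequently, no unilateral deviation from $(\pi_1^\star,\pi_2^\star)$ in the learning game gains more than $2(\chi+\delta)\sqrt{\tau T}$, and
\begin{equation}\label{eq:value}
\Bigl|\frac{\val_T}{\sqrt{\tau T}}-2(m_1-m_2)\Bigr|\le2\chi+\delta .
\end{equation}
\end{theorem}
\begin{proof}
(i) Inequality \eqref{eq:coercive} and its counterpart for player 2 give $\cS=O(\sqrt T)$. By Lemma~\ref{lem:probe}, applied to both players, the steps $t<N$ contribute $(m_1-m_2)\sqrt{\tau T}+O(\eps\sqrt T)$ to $\cR$.

Define $W_2$ from the probes of player 2, and put
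\[
\Delta=[W_1\ W_2]^\top M,\qquad E_k=F(\theta)-[K_k;L_k],\qquad I_\pm=\operatorname{diag}(I_{m_1},-I_{m_2}).
\]
The two players' probes are independent, so $\E\,\Delta\Delta^\top=\sqrt\tau I/N$. Let $D=-H_0^{-1}\Delta$ if this matrix has norm at most $\eps^2/2$, and let $D=0$ otherwise. The fourth-moment bound in \eqref{eq:Delta} gives $T\,\E|H_0D+\Delta|^2\le C\eps^{-4}$.

Here $Y_k=(L(\theta)-L_k)X_k/b_k$. By \eqref{eq:cov}, we may replace $Y_k$ by $L(\theta)-L_k$ in \eqref{eq:grad} at a cost of $O(\eps\sqrt T)$, and similarly for player 2. Adding the two inequalities, with the two blocks of $D$ as comparators, gives
\[
\E\sum_kb_k\ip{I_\pm(H_0E_k+\Delta)}{E_k-D}\le C\eps\sqrt T .
\]
Since $I_\pm H_0-I$ is skew-symmetric, each inner product is at least $\frac12|E_k-D|^2-\frac12|H_0D+\Delta|^2$. Hence
\[
\E\sum_kb_k|E_k+H_0^{-1}\Delta|^2\le C\eps\sqrt T .
\]
By \eqref{eq:cov} and the Cauchy--Schwarz inequality, the episodes contribute to $\cR$ the amount
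\begin{align*}
\E\sum_kb_k\ip{E_k}{H_0E_k}+O(\eps\sqrt T)
&=(T-N)\,\E\ip{\Delta}{H_0^{-1}\Delta}+O(\sqrt{\eps T})\\
&=\sqrt{\tau T}\,\tr H_0^{-1}+O(\sqrt{\eps T}).
\end{align*}
The diagonal blocks of $H_0^{-1}$ are $(I+\Gamma\Gamma^\top)^{-1}$ and $-(I+\Gamma^\top\Gamma)^{-1}$. The terms from the nonzero singular values cancel in the trace, so $\tr H_0^{-1}=m_1-m_2$. Lemma~\ref{lem:close} completes the proof of (i).

(ii) By symmetry, it suffices to prove the first inequality. Average Lemma~\ref{lem:upper} over $\mu$. By \eqref{eq:coercive}, either $\Reg\le-2m_2\sqrt{\tau T}$, which is enough, or $\cS=O(\sqrt T)$. In the second case, let $V$ consist of the last $m_2$ rows of $E$, denote these rows by $V_i$, and take $D=-1_\Omega\Gamma V$. Then $|D|=O(\eps^3)$, and $T\,\E[1_\Omega|V|^2]\le2\cS$ by \eqref{eq:pyth}.

Outside $\Omega$, the bracket in \eqref{eq:upper} is nonpositive. On $\Omega$, by \eqref{eq:pyth}, it equals
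\[
-\sum_{i\le m_2}\Bigl(G_{m_1+i,m_1+i}+T(1+\gamma_i^2)|V_i|^2\Bigr)+O(\eps T|V|^2).
\]
Apply Lemma~\ref{lem:ignorance}(a) with $q$ the $(m_1+i)$th coordinate vector and $p=(1+\gamma_i^2)^{1/2}q$. Then $|p^\top H_0^{-1}q|=(1+\gamma_i^2)^{-1/2}$, and these numbers sum to $m_2-\chi$. Therefore
\[
\Reg\le2m_1\sqrt{\tau T}-2(m_2-\chi)\sqrt{\tau T}+C\eps\sqrt T .
\]
Finally, \eqref{eq:value} follows because the lower value never exceeds the upper value.
\end{proof}

If $\Gamma=0$, then $\chi=0$ and \eqref{eq:value} determines the constant. In general $\chi<\min(m_1,m_2)$ when both players have inputs. A player with at least twice as many inputs as its opponent therefore loses an amount of order $\sqrt T$, whatever the coupling.

The proof also explains why persistent excitation should not be assumed. Testing with the vector $[F^\top q;q]$, where $|q|=1$, gives
\[
\lambda_{\min}\Bigl(\sum_{t<T}z_tz_t^\top\Bigr)\le\sum_{t<T}|e_t|^2 .
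\]
Linear growth of the left side, as in \cite[Assumption 2]{wang}, is thus incompatible with play that approaches the saddle-point feedback in mean square. Under $(\pi_1^\star,\pi_2^\star)$, the right side has expectation $O(\sqrt T)$.

In robust control, the channel through which the maximizer acts is often known. In that case we can determine the constant for every coupling.

\begin{theorem}[Known $B_2$]\label{thm:known}
Restrict $\cB_r$ to the models with $B_2=B_{2,0}$, and take smooth priors on $(A,B_1)$. Then, locally,
\[
\Bigl|\frac{\val_T}{\sqrt{\tau T}}-2(m_1-\chi)\Bigr|\le\delta .
\]
Player 1 can guarantee the upper bound for every such model and against every informed opponent.
\end{theorem}
\begin{proof}
For the lower bound, player 2 runs $\pi_2^\star$ with zero probes and $\widehat B_2=B_2$. Then $W_2=0$, and its version of Lemma~\ref{lem:upper} holds without the term $2m_2\sqrt{\tau T}$. Repeat the proof of Theorem~\ref{thm:value}(ii) with the players exchanged. The vectors $q$ used there vanish on the coordinates of $v$. The directions $\xi$ in Lemma~\ref{lem:ignorance} therefore leave $B_2$ fixed, and the lemma applies to the restricted prior. This gives $\Reg\ge2(m_1-\chi)\sqrt{\tau T}-C\eps\sqrt T$.

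For the upper bound, let $\Lambda=I+\Gamma\Gamma^\top$, so that $\tr\Lambda^{-1/2}=m_1-\chi$. We make two changes to Algorithm~\ref{alg}. First, replace $\eta_t$ by $\Lambda^{-1/4}\eta_t$ in line 1 and by $\Lambda^{1/4}\eta_t$ in line 2. The proof of Lemma~\ref{lem:probe} applies with $\tr\Lambda^{-1/2}$ in place of $m_1$ and $W_1\Lambda^{1/4}$ in place of $W_1$. Second, add $\Gamma(B_2^\top\widehat P_k\bar A_k+R_v\bar L_k)$ to the formula for $g_k$, where $\bar L_k$ is the lower block of $\bar F_k$.

On the calm episodes of Appendix~A, \eqref{eq:critic} shows that the added term is $\Gamma(\Gamma^\top U_k-Y_k)+O(\eps s)$. The rest of that proof is unchanged. It gives \eqref{eq:grad} with $\Lambda U_k+\Lambda^{1/4}\Delta_1$ in place of $U_k+\Gamma Y_k+\Delta_1$. Take $D=0$ and use the identities
\begin{align*}
e^\top H_0e&=(e^u)^\top\Lambda e^u-|e^v-\Gamma^\top e^u|^2,\\
\ip{U_k}{\Lambda U_k}&=2\ip{\Lambda U_k+\Lambda^{1/4}\Delta_1}{U_k}+|\Lambda^{-1/4}\Delta_1|^2-|\Lambda^{1/2}U_k+\Lambda^{-1/4}\Delta_1|^2 .
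\end{align*}
With \eqref{eq:Delta}, \eqref{eq:cov}, and Lemma~\ref{lem:close}, they yield $\Reg\le2(m_1-\chi)\sqrt{\tau T}-\mathcal Q+C\eps\cZ$, where
\[
\mathcal Q=\E\Bigl[\sum_{t<N}|e_t^v|^2+\sum_{N\le t<T}|e_t^v-\Gamma^\top e_t^u|^2+\sum_kb_k|\Lambda^{1/2}U_k+\Lambda^{-1/4}\Delta_1|^2\Bigr].
\]
The triangle inequality, Lemma~\ref{lem:probe}, and \eqref{eq:cov} give $\cZ\le C(\mathcal Q+\sqrt T)$. Hence $-\mathcal Q+C\eps\cZ\le C\eps\sqrt T$ for small $\eps$.
\end{proof}

\section{Differential Games and an Example}\label{sec:diff}
The coupling $\Gamma$ arises because both inputs act within the same step, and it disappears when the steps are short. Consider the system
\[
dx=(A^cx+B_1^cu+B_2^cv)\,dt+dw,
\]
where $w$ is a Brownian motion with covariance $\Sigma_w^c\succ0$ per unit time. The running cost has weights $Q^c,R_u^c,R_v^c\succ0$. Suppose that, at the nominal model, the equation
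\[
A^{c\top}P^c+P^cA^c+Q^c-P^cB^c(R^c)^{-1}B^{c\top}P^c=0
\]
has a solution $P^c\succ0$ for which $\Acl^c=A^c-B^c(R^c)^{-1}B^{c\top}P^c$ is Hurwitz. Let $\Sigma^c$ solve $\Acl^c\Sigma^c+\Sigma^c\Acl^{c\top}+\Sigma_w^c=0$, and put
\[
\tau^c=\tr(\Sigma_w^cP^c\Sigma^cP^c).
\]
The game with step $h$ has $A=I+hA^c$ and $(B,Q,R,\Sigma_w)=h(B^c,Q^c,R^c,\Sigma_w^c)$. Its $T$ steps take time $hT$.

\begin{corollary}
For any choice of smooth priors, one for each $h$ and $r$,
\[
\lim_{h\to0}\ \limsup_{r\to0}\ \limsup_{T\to\infty}\Bigl|\frac{\val_T}{\sqrt{hT}}-2(m_1-m_2)\sqrt{\tau^c}\Bigr|=0 .
\]
\end{corollary}
\begin{proof}
After division by $h$, the GARE is smooth in $(h,P)$ and reduces at $h=0$ to the equation for $P^c$. Its derivative in $P$ there is the Lyapunov operator of $\Acl^c$, which is invertible. Hence it has a solution $P=P^c+O(h)$, with $\Acl=I+h\Acl^c+O(h^2)$. In the same way, $\Sigma=\Sigma^c+O(h)$. Also $H_1=hR_u^c+O(h^2)$, $H_2=hR_v^c+O(h^2)$, and $B_1^\top PB_2=O(h^2)$. Thus Assumption~\ref{as:game} holds for small $h$, $\tau/h\to\tau^c$, and $\chi=O(h^2)$. Now apply \eqref{eq:value}.
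\end{proof}

For example, take $A^c=0$, $B_1^c=Q^c=R_u^c=\Sigma_w^c=I_2$, $B_2^c=[1;0]$, and $R_v^c=4/3$. Then $P^c=\operatorname{diag}(2,1)$, $\Sigma^c=\operatorname{diag}(1,1/2)$, and $\tau^c=9/2$. In units of $\sqrt{2hT}$, the limiting regret under optimal play is $6$ if only player 2 knows the model, $-3$ if only player 1 knows it, and $3$ if neither does. The effects of the two players' ignorance add.

\section{Concluding Remarks}\label{sec:end}
Near a regular nominal model, a player facing an informed opponent pays $2\sqrt{\tau T}$ for each of its own inputs. It can hold its loss to this amount without any cooperation from the opponent. When neither player is informed, the value of the learning game is the difference of the two losses, up to an explicit coupling term that vanishes in the limit of frequent actions.

We have not determined the exact constant in discrete time when $\Gamma\ne0$ and both input matrices are unknown. In that case an opponent can induce changes in the learner's gain and thereby obtain information that Algorithm~\ref{alg} does not use. Our results also do not cover priors with large support, unknown horizons, or hidden actions.

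\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:grad}}
\begin{proof}
We assign an energy to each episode, prove pathwise bounds in terms of it, and then sum. Sums over $t$ range over $\mathcal E_k$. Put $\widehat\Sigma_k=b_k^{-1}\sum x_t^\circ x_t^{\circ\top}$ and
\begin{align*}
\nu_k&=b_k|\widehat\Sigma_k-\Sigma(\theta)|^2+b_k^{-1}\Bigl|\sum w_tx_t^\top\Bigr|^2+b_k|\widehat B_1-B_1-W_1|^2,\\
S_k&=\sum\bigl(|e_t|^2+|\tilde x_t|^2\bigr)+b_k|W_1|^2+\eps^{-2}\nu_k .
\end{align*}
Orthogonality of martingale differences gives $\E|\sum w_tx_t^\top|^2=\tr(\Sigma_w)\sum\E|x_t|^2$. By \eqref{eq:episodes}, \eqref{eq:state}, and Lemma~\ref{lem:probe},
\[
\E\sum_k\nu_k\le C\bigl(\kappa+\cS/b_0+r^2\cZ\bigr)\le C\eps^2\cZ,
\qquad\text{so}\qquad \E\sum_kS_k\le C\cZ .
\]
Write $g_k^\circ=U_k+\Gamma Y_k+\Delta_1$ and $d_k=|U_k-D|^2=O(\eps^4)$. We claim that, on every sample path,
\begin{gather}
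b_k|U_k|^2\le CS_k,\qquad
|\Phi_k(X_k-b_kI)\Phi_k'^\top|\le C\eps\bigl(S_k+b_k|\Phi_k|^2+b_k|\Phi_k'|^2\bigr),\label{eq:path1}\\
2b_k\ip{g_k^\circ}{U_k-D}\le\eps^{-1}b_k(d_k-d_{k+1})+C\eps\bigl(S_k+b_k|D|^2\bigr).\label{eq:path2}
\end{gather}
Call the episode \emph{calm} if $s:=(S_k/b_k)^{1/2}\le\eps$.

\emph{Episodes that are not calm.} Here $b_k\le S_k/\eps^2$, and
\[
\tr X_k\le C\bigl(b_k+\sqrt{b_k\nu_k}+S_k\bigr)\le CS_k/\eps^2 .
\]
Since $U_k,\Phi_k,\Phi_k'$ have norm $O(\eps^2)$, \eqref{eq:path1} follows. Also $b_k|Y_k|\le(S_k\tr X_k)^{1/2}$ and $b_k|\Delta_1|\le C(b_kS_k)^{1/2}$, so $b_k|g_k^\circ|\le CS_k/\eps$. Both the left side of \eqref{eq:path2} and $\eps^{-1}b_kd_{k+1}$ are therefore $O(\eps S_k)$, which proves \eqref{eq:path2}.

\emph{Calm episodes.} Here $X_k/b_k=\widehat\Sigma_k+O(s)=I+O(\eps)$. Together with $\tr(U_kX_kU_k^\top)\le S_k$, this gives \eqref{eq:path1}. The matrix
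\[
E_k:=F-\bar F_k=\Bigl(\sum e_tx_t^\top\Bigr)X_k^{-1}
\]
has norm $O(s)$. Its upper block is $U_k$, and its lower block is $Y_k+O(\eps s)$. Moreover,
\[
\bar A_k=A-B\bar F_k+\Bigl(\sum w_tx_t^\top\Bigr)X_k^{-1}=A-B\bar F_k+O(\eps s)=A_{\mathrm{cl},0}+O(\eps).
\]
Thus $\bar A_k$ is Schur stable, and its Lyapunov operator has an inverse of norm $O(1)$. Subtracting \eqref{eq:square}, with $a=-\bar F_kx$, from the equation for $\widehat P_k$ gives
\[
(\widehat P_k-P)-\bar A_k^\top(\widehat P_k-P)\bar A_k=E_k^\top HE_k+O(\eps s)=O(\eps s).
\]
Hence $\widehat P_k=P+O(\eps s)$. Since $B^\top P(A-B\bar F_k)-R\bar F_k=HE_k$, we obtain
\begin{equation}\label{eq:critic}
B^\top\widehat P_k\bar A_k-R\bar F_k=H_0[U_k;Y_k]+O(\eps s).
\end{equation}
Next, $|W_1|\le s$, $\widehat B_1-B_1=W_1+O(\eps s)$, and $\widehat P_k\bar A_k=M+O(\eps)$. Therefore $(\widehat B_1-B_1)^\top\widehat P_k\bar A_k=\Delta_1+O(\eps s)$. Adding the upper block of \eqref{eq:critic} gives $g_k=g_k^\circ+O(\eps s)$ and $|g_k|=O(s)$.

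The gain $K(\theta)-D$ lies in the projection ball, because $|K(\theta)-K_0|=O(\eps^4)$. Projection is nonexpansive, so
\[
d_{k+1}\le|U_k-D-\eps g_k|^2=d_k-2\eps\ip{g_k}{U_k-D}+\eps^2|g_k|^2 .
\]
Multiply by $b_k/\eps$ and use $s|U_k-D|\le C(s^2+|D|^2)$ to obtain \eqref{eq:path2}.

\emph{Summation.} By \eqref{eq:episodes} and \eqref{eq:path1},
\[
\sum_kb_k(d_k-d_{k+1})\le b_0d_0+\sum_{k\ge1}(b_k-b_{k-1})d_k\le C\eps^4\sqrt T+C\eps^2\sum_k\bigl(S_k+b_k|D|^2\bigr).
\]
Summing \eqref{eq:path1} and \eqref{eq:path2} over $k$ and taking expectations proves the lemma.
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:close}}
\begin{proof}
\emph{Player 1.} Let $\cS'=\E\sum_{T\le t<T+\ell}|e_t|^2$. By \eqref{eq:state},
\[
\E\sum_{T\le t\le T+\ell}|x_t|^2\le C(\ell+\cS+\cS').
\]
During the closing moves, $|e_t^u|\le Cr|x_t|$. We also have $e^\top He\le C|e^u|^2-\frac12|e|^2$ for every $e$, and $P(\theta)\succeq-CrI$. Thus
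\[
\Reg\le\cR-\tfrac12\cS'+Cr(\ell+\cS+\cS')\le\cR+C\eps\cZ .
\]

\emph{Player 2.} Let $\Pi_\ell(\theta,x)$ be the minimum, over input sequences $u$, of the noise-free $\ell$-step cost from $x$ against the fixed sequence $v_j=-L_0A_{\mathrm{cl},0}^jx$. This is a strictly convex quadratic problem, so $\Pi_\ell$ is a quadratic form in $x$ that depends continuously on $\theta$. We claim that, for some $\ell$,
\[
\Pi_\ell(\theta_0,x)\ge x^\top P_0x-\eps|x|^2\qquad\text{for all }x .
\]
Suppose not. Then for each $\ell$ there is a unit initial state whose minimizing trajectory violates the inequality. The sequences $v$ decay geometrically, so the sums $\sum_j(x_j^\top Qx_j+u_j^\top R_uu_j)$ are bounded uniformly in $\ell$. A diagonal subsequence and Fatou's lemma give an infinite trajectory from a unit vector $x$, against the corresponding $v$, with cost at most $x^\top P_0x-\eps$. Its inputs and outputs $Q^{1/2}x_j$ are square summable. By detectability, so is its state.

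The saddle-point trajectory from $x$ has the same sequence $v$ and has $e_j=0$. Join it to the trajectory just constructed by a segment with parameter $\alpha\in[0,1]$. By \eqref{eq:square}, the cost along the segment is $x^\top P_0x+\alpha^2\sum_je_j^\top H_0e_j$. Since $v$ is fixed, this cost is convex in $\alpha$. The sum is therefore nonnegative, a contradiction.

Fix such an $\ell$, and choose $r_0\le\eps^4$ so that $\Pi_\ell(\theta,x)\ge x^\top P(\theta)x-2\eps|x|^2$ on $\cB_{r_0}$. Given the history up to $x_T$, the closing moves of player 2 are fixed, the cost is convex in $(x,u)$, and the conditional means follow the noise-free dynamics. By Jensen's inequality, the last $\ell$ steps have expected cost at least $\E\,\Pi_\ell(\theta,x_T)$. Finally, \eqref{eq:state} gives $\E|x_T|^2\le C(1+\cS)$, and so
\[
\Reg\ge\cR-2\eps\,\E|x_T|^2-\ell J(\theta)\ge\cR-C\eps\cZ . \qedhere
\]
\end{proof}

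\end{document}
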